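# THE ASYMPTOTIC MINIMAX REGRET OF THE TWO-ARMED BANDIT WITH A SWITCHING COST, WHEN THE BETTER ARM CHANGES A BOUNDED NUMBER OF TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the first-order asymptotics of the minimax *expected* regret of the two-armed bandit with a switching cost, for an oblivious adversary that changes the identity of the better arm at most $k$ times, with $k$ fixed. The losses and the size of the gap may otherwise vary freely. With a unit cost the value is
$$(\gamma_k+o(1))\,(9\pi/2)^{1/3}\,(T/\ln T)^{2/3},$$
where $\gamma_k$ is the value of a game in which Gaussian observations of the gap are bought at a price equal to their precision. The theorem covers regret against the best fixed arm and dynamic regret, each with its own constant. After an explicit rescaling it also covers every switching cost between $1$ and $T^{1-\alpha}$, for fixed $\alpha>0$. Against the best fixed arm, $0.619<\gamma_k<0.970$ for all $k$. Consequently the unrestricted unit-cost game has value at least $1.49\,(T/\ln T)^{2/3}$ for large $T$. We obtain neither a closed form for $\gamma_k$ nor a limit for the unrestricted game.

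## 1. Introduction

Dekel, Ding, Koren and Peres [4] showed that charging for each change of arm raises the regret of the adversarial bandit from $\sqrt T$ to $T^{2/3}$, up to logarithms. Gan [7] recently found the exact order, $(T/\ln T)^{2/3}$. At the other end of the scale, Korea Superintelligence Labs [9] computed the value $V^{\mathrm{sw}}(2,T)$ of the two-armed game for $T\le5$, and noted that such values cannot reveal a leading constant. The optimal adversaries they found keep one arm at least as good as the other in every round, and so does the adversary of [4].

This paper finds what such adversaries are worth at large horizons. We allow, more generally, any fixed number $k$ of changes of the better arm, a standard measure of non-stationarity [1, 14].

**Results.** Let $V_k^{\mathrm{st}}(T,c)$ and $V_k^{\mathrm{dy}}(T,c)$ be the minimax expected regrets with switching cost $c$ and at most $k$ changes. The first is measured against the best fixed arm, the second against the better arm of each round. Section 2 defines them, together with two constants $\gamma_k^{\mathrm{st}}$ and $\gamma_k^{\mathrm{dy}}$ that depend only on $k$. Theorem 5.1 states that for fixed $k$, fixed $\alpha>0$ and $1\le c\le T^{1-\alpha}$,
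$$V_k^{\circ}(T,c)=(\gamma_k^{\circ}+o(1))\left(\frac{9\pi\,c\,T^2}{2\ln^2(c^2T)}\right)^{1/3},\qquad \circ\in\{\mathrm{st},\mathrm{dy}\}.$$

| Adversary | Value divided by $(T/\ln T)^{2/3}$ |
|---|---|
| at most $k$ changes, $k$ fixed | converges, to a limit in $[1.49,\,2.35]$ |
| unrestricted | lower limit at least $1.49$ |

TABLE 1. Two arms, unit switching cost, regret against the best fixed arm.

The proof shows that each of the two games, the bandit game and the Gaussian game, can simulate the other. One switch is exchanged for one observation of variance $\pi/(2L^2)$, where $L=\frac13\ln(c^2T)$.

The exchange rate alone does not settle the expected regret. A good Gaussian strategy tests sequentially, measuring the same gap several times, whereas the real gap can move between measurements and can concentrate on a sparse set of rounds. We show that a concentrated gap can be followed at negligible cost (Lemma 5.4). What remains is nearly constant at a randomly chosen time scale.

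**What is not claimed.** There are two arms, the adversary is oblivious, and $k$ does not grow with $T$. The constants are characterised and, for the best fixed arm, bracketed; they are not evaluated. No rate of convergence is given. For the unrestricted game we prove only the lower bound in Table 1.

## 2. The games

2.1. **Environments and regret.** An *environment* is a sequence of independent random vectors $\ell_1,\dots,\ell_T\in[0,1]^2$ whose laws are fixed in advance. Deterministic loss matrices are a special case. At round $t$ the learner plays $A_t\in\{0,1\}$ and observes only $\ell_t(A_t)$.

The *gap* is $\Delta_t=\mathbb E[\ell_t(0)-\ell_t(1)]$. For a real $g$ put $g^{[0]}=\max(g,0)$ and $g^{[1]}=\max(-g,0)$, so that $\Delta_t^{[a]}$ is the excess loss of arm $a$. The dynamic regret is
$$\mathbb E\sum_{t=1}^T\Big(\Delta_t^{[A_t]}+c\,\mathbf 1_{A_t\ne A_{t-1}}\Big).$$
The static regret is this quantity minus $\min_a\sum_t\Delta_t^{[a]}$. Whether round 1 is charged does not affect our results.

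A sequence has *at most $k$ changes* if it can be cut into at most $k+1$ intervals, called *phases*, on each of which it is nonnegative throughout or nonpositive throughout. The value $V_k^\circ(T,c)$ is the minimax regret over environments whose gap has at most $k$ changes. The learner knows $T$, $c$ and $k$.

2.2. **The Gaussian game.** The adversary fixes $g\in[-M,M]^n$ with at most $k$ changes. In epoch $i=1,\dots,n$ the learner buys observations one after another. An observation of *precision* $r$ costs $r$ and equals $g_i$ plus independent $\mathcal N(0,1/r)$ noise. The learner then names an arm $b_i$. A strategy may be randomised and adaptive, but it makes a bounded number of purchases, with precisions from a finite set.

The dynamic risk is
$$\mathbb E\Big[\text{total precision}+\frac1n\sum_i g_i^{[b_i]}\Big],$$
and the static risk subtracts $\min_a\frac1n\sum_i g_i^{[a]}$. Let $\Gamma_k^\circ(n,M)$ be the minimax risk, and put
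$$\gamma_k^\circ=\sup_{n,M}\Gamma_k^\circ(n,M).$$

2.3. **Units.** Throughout, $1\le c\le T^{1-\alpha}$ and
$$L=\tfrac13\ln(c^2T),\qquad \kappa=\frac{\pi}{2L^2},\qquad R=(c\kappa T^2)^{1/3},\qquad S=\frac Rc,\qquad \mu=\frac RT .$$
Here $R$, $S$ and $\mu$ are the units of regret, of switches and of the gap. They satisfy
$$S\mu^2=\kappa,\qquad \ln(T/S)\sim L.$$
Each of $S$, $T/S$ and $1/\mu$ grows at least like a positive power of $T$.

The *mass* of a set of rounds is $R^{-1}\sum|\Delta_t|$, and its *signed mass* is $R^{-1}\sum\Delta_t$. For a function $f$ on a finite set, $\langle f\rangle$ denotes its mean.

## 3. Measurements

3.1. **Three lemmas.** For even $b$ define a $b\times b$ matrix, with indices read modulo $b$, by
$$(\mathsf Hz)_i=\sum_{0<|l|<b/2}\frac{1-2|l|/b}{l}\,z_{i+l}.$$
Its diagonal is zero, its rows and columns sum to zero, and their absolute sums are at most $2\ln b$.

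**Lemma 3.1** (The Hilbert matrix)**.** *Let $w_i=\sum_{i'<i}\mathsf H_{i'i}$ for $1\le i\le b$. Then $0\le w_i\le\ln b$ and, with an absolute constant $C$,*
$$\langle(\mathsf Hz)^2\rangle\le\pi^2\langle z^2\rangle,\qquad \langle(\mathsf Hz)^4\rangle\le C\langle z^4\rangle,\qquad \langle(\ln b-w)^4\rangle\le C.$$

*Proof.* Convolution with $1/l$ has norm $\pi$ on $\ell^2(\mathbb Z)$ and is bounded on $\ell^4(\mathbb Z)$ [12]. The weights $(1-2|l|/b)_+$ are the Fourier coefficients of a probability measure, so the weighted kernel is an average of modulations of $1/l$ and obeys the same bounds. Applying it to long periodic sequences transfers the bounds to $\mathsf H$. Finally,
$$w_i=\sum_{l=1}^{\min(i-1,\,b-i)}\frac{1-2l/b}{l}=\ln\min(i,b+1-i)+O(1).\qquad\square$$

Fix a small $\eta>0$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, put
$$I(x)=\frac{\varphi\big(\Phi^{-1}(\eta+(1-2\eta)x)\big)}{1-2\eta},\qquad 0\le x\le1 .$$
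This function is smooth and positive, satisfies $II''=-1$, and has $\max I^2=1/(2\pi(1-2\eta)^2)$.

For $\theta>0$ let $\chi$ be a smooth function with $\chi(z)=z$ on $[-\theta,\theta]$, $0\le\chi'\le1$ and $|\chi|\le2\theta$. Until the end of Section 3.2, constants $C$ depend only on $\eta$.

**Lemma 3.2** (One scale)**.** *Let $X\in[0,1]^b$ and $x_0\in\mathbb R$. Put $x=\langle X\rangle$, $\bar I=\langle I(X)\rangle$, $r^*=I(X)/\bar I$ and $e=\mathsf H\chi(X-x_0)$. If $\theta$ is small enough in terms of $\eta$, then*
$$\langle e^2/r^*\rangle\le\pi^2(1+C\theta)\big(I(x)^2-\bar I^2\big)+C\theta^3 .$$

*Proof.* The number $\delta=I(x)-\bar I$ is the mean of $D(X)=I(x)+I'(x)(X-x)-I(X)$. Since $I''=-1/I$, and $D$ increases away from $x$ on either side,
$$(X-x)^2\le C\,D(X),\qquad \min\{(X-x)^2,16\theta^2\}\le(1+C\theta)\,2I(x)D(X).$$
Subtract the constant $\chi(x-x_0)$ before applying $\mathsf H$. This gives
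$$\langle e^2\rangle\le\pi^2\min\{(1+C\theta)2I(x)\delta,\ 16\theta^2\}\le\pi^2(1+C\theta)\,\delta\,(I(x)+\bar I),$$
where the first entry of the minimum is used if $\delta\le\theta$ and the second otherwise. By Cauchy–Schwarz and the fourth-moment bound,
$$\langle e^2(1/r^*-1)\rangle\le C\theta^2\sqrt\delta\le C(\theta\delta+\theta^3).$$
Add the two estimates. □

The next lemma is a form of Drucker's prediction at a random scale [5, 11].

**Lemma 3.3** (The previous interval predicts the next)**.** *Let $f:\{1,\dots,2^p\}\to[0,1]$. Draw $h$ uniformly from $\lceil\sqrt p\rceil$ consecutive integers in $[0,(1-\eta/2)p]$. Let $f_h$ be the average of $f$ on the current dyadic interval of length $2^h$, and $f_h^-$ its average on the preceding one (any value in $[0,1]$ on the first). Then $\mathbb E\langle(f_h-f_h^-)^2\rangle\to0$ as $p\to\infty$, uniformly in $f$.*

*Proof.* Let $d=\lceil p^{1/4}\rceil$. All but a fraction $2^{-d}$ of the intervals share their ancestor of length $2^{h+d}$ with their predecessor. Hence
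$$\langle(f_h-f_h^-)^2\rangle\le2^{-d}+4\langle(f_h-f_{h+d})^2\rangle .$$
By orthogonality of dyadic increments, the last means sum over $h$ to at most $d$. □

3.2. **What one switch measures.** Let $u,v\in\{0,1\}^N$ be the losses of the two arms in a block of $N=2^p$ rounds. Cut the block into *windows* of length $\nu=2^{\lceil\eta p\rceil}$. Let $\operatorname{disc}(u,v)$ be the mean, over windows, of the absolute difference between the window averages of $u$ and $v$.

**Proposition 3.4.** *For every $\varepsilon>0$ there are $\eta>0$ and $C_\varepsilon$ with the following property for all large $N=2^p$. Some randomised rule starts on the arm with losses $u$, switches exactly once (possibly at an end of the block), and outputs a number $\hat D$ such that, for all $u,v$,*
$$\mathbb E\hat D=\langle v-u\rangle,\qquad|\hat D|\le C_\varepsilon,\qquad \mathbb E\hat D^2\le(1+\varepsilon)\frac{\pi}{2\ln^2N}+C_\varepsilon\operatorname{disc}(u,v).$$

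*Proof.* Fix a large integer $m$ and let $\theta=m^{-2/5}$. The terms $o(1)$ and $O(\cdot)$ refer to $N\to\infty$ with $\eta,m$ fixed, uniformly in the losses.

*Scales.* For $j=0,\dots,m$ draw $\log_2N_j$ independently and uniformly from $\lceil\sqrt p\rceil$ consecutive integers starting at $\lceil(1-\eta-(1-4\eta)j/m)p\rceil$. Dyadic intervals of length $N_j$ have *level* $j$. Those inside one interval of level $j-1$ are *siblings*. With $\Lambda=(1-4\eta)\ln N$ we have $\ln(N_{j-1}/N_j)\sim\Lambda/m$.

Write $[f]_j$ for the average of $f$ on the current level-$j$ interval, and $[f]_j^-$ for its average on the preceding one. On the first interval use a fixed admissible value. For $y\in\{0,1\}^N$ put $Y_j=[y]_j$. Everything below is a function of $y$ and of the round.

*The time of the switch.* Define
$$r_j^*=\frac{I(Y_j)}{[I(Y_j)]_{j-1}},\qquad \hat r_j=\frac{I(Y_j^-)}{[I(Y_j)]_{j-1}^-}.$$
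Both lie in $[a,1/a]$, where $a=\min I/\max I$. Apply Lemma 3.3 to $y$ and, conditionally on $N_j$, to $I(Y_j)$. It gives $\mathbb E\langle|\hat r_j-r_j^*|\rangle=o(1)$.

Go through each family of siblings from left to right. Let $r_j$ be the number in $[a,1/a]$ nearest to $\hat r_j$ that still allows the family to be completed, within $[a,1/a]$, to mean exactly 1. After the first correction all later values are forced to one endpoint, so all corrections in a family have the same sign. Their mean size is thus the distance from 1 of the family mean of $\hat r_j$. Since $r_j^*$ has family mean 1,
$$\mathbb E\langle|r_j-r_j^*|\rangle=o(1).\tag{1}$$

Put $\lambda_j=r_1\cdots r_j$ and $\lambda_0=1$. Then $[\lambda_m]_j=\lambda_j$, and $\lambda_j(s)$ depends only on $y_1,\dots,y_{s-1}$. The rule switches just before round $s\in\{1,\dots,N+1\}$ with probability
$$p_s=(1-\eta)\frac{\lambda_m(s)}N+\frac{\eta}{N+1},$$
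computed from $u$,  where $\lambda_m(N+1)=0$. These numbers sum to 1 and each is known in time, so the rule can be executed. It observes $y^s=(u_1,\dots,u_{s-1},v_s,\dots,v_N)$.

*The output.* Let $e_j$ be $\mathsf H$ applied, in each family of level-$j$ siblings, to the values $\chi(Y_j-Y_{j-1}^-)$. Let $w_j$ be the corresponding weight from Lemma 3.1. Group the windows into consecutive families of $\nu$. Let $e_*$ be $\mathsf H$ applied to the window averages of $y$ in each such family, with weight $w_*$. Define
$$P=\frac1\Lambda\sum_{j=1}^m\frac{\lambda_m}{\lambda_j}e_j,\qquad q=1-\frac1\Lambda\sum_{j=1}^mw_j\,\chi'(Y_j-Y_{j-1}^-),\qquad Q=\frac{q\,e_*}{\ln\nu}.$$

Let $\partial_t$ be the difference between the values at $y_t=1$ and $y_t=0$. For $1\le t\le N$ put $\rho_t=1-\partial_t\sum_{s\le t}(P_s+Q_s)$, and set
$$F_s=P_s+Q_s+\rho_sy_s-\rho_{s-1}y_{s-1},\qquad \hat D=\frac{F_s(y^s)}{Np_s}.$$
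In $F_s$, terms with an index outside $\{1,\dots,N\}$ are zero.

*The mean.* Since $\rho_t$ does not depend on $y_t$, we have $\partial_t\sum_{s\le t}F_s=1$. Outputs of $\mathsf H$ sum to zero, so $\sum_sF_s(u)=0$. Changing $u$ into $y^s$ one coordinate at a time,
$$\sum_sF_s(y^s)=\sum_s\sum_{t\ge s}(v_t-u_t)\,\partial_tF_s(y^t)=\sum_t(v_t-u_t).$$
Thus $\hat D$ is unbiased.

*The correction terms.* We compute $\partial_t\sum_{s\le t}P_s$ level by level. The coefficients $\lambda_m(s)/\lambda_j(s)$ with $s\le t$ do not involve $y_t$, and they sum to $N_j$ on a complete level-$j$ interval. The interval containing $t$ contributes nothing, because $\mathsf H$ has zero diagonal. Its earlier siblings contribute $w_j(\chi'+O(1/N_m))/\Lambda$. The total is therefore $1-q+O(1/N_m)$.

In $\sum_{s\le t}Q_s$ the complete families vanish, and $\partial_tq=O(1/N_m)$. Since $N_m\ge N^{3\eta}$, it follows that
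$$\rho=q\,(1-w_*/\ln\nu)+O(N^{-\eta}).\tag{2}$$
In particular $P,Q,\rho$ and $\hat D$ are bounded.

By orthogonality and Lemma 3.3,
$$\sum_j\mathbb E\langle(Y_j-Y_{j-1}^-)^2\rangle\le\tfrac12+o(1).$$
As $\chi'=1$ on $[-\theta,\theta]$, Markov's inequality and Lemma 3.1 give $\mathbb E\langle|q|\rangle\le1/(m\theta^2)+o(1)$. Also $|q|\le1+o(1)$. Cauchy–Schwarz, (2) and the fourth-moment bounds now yield
$$\mathbb E\langle Q^2+\rho^2\rangle\le C\,m^{-1/10}/\ln^2N.\tag{3}$$

*The main term.* For $i<j$ we have $\langle\lambda_me_ie_j/(\lambda_i\lambda_j)\rangle=\langle e_ie_j/\lambda_i\rangle=0$. Hence
$$\langle P^2/\lambda_m\rangle=\Lambda^{-2}\sum_j\langle e_j^2/\lambda_j\rangle .$$
Let $E_j=\mathbb E\langle I(Y_j)^2/\lambda_j\rangle$. By (1), replacing $r_j$ by $r_j^*$ changes $E_j$ and $\mathbb E\langle e_j^2/\lambda_j\rangle$ by $o(1)$. So, by concavity of $I$,
$$E_j=\mathbb E\big\langle[I(Y_j)]_{j-1}^2/\lambda_{j-1}\big\rangle+o(1)\le E_{j-1}+o(1).$$
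Lemma 3.2, applied to each family, gives
$$\mathbb E\langle e_j^2/\lambda_j\rangle\le\pi^2(1+C\theta)(E_{j-1}-E_j)+C\theta^3E_{j-1}+o(1).$$
Sum over $j$, using $E_0\le\max I^2$ and $m\theta^3=m^{-1/5}$:
$$\mathbb E\langle P^2/\lambda_m\rangle\le\frac{1}{\Lambda^2}\left(\frac{\pi}{2(1-2\eta)^2}+Cm^{-1/5}+o(1)\right).\tag{4}$$

*From $u$ to $y^s$.* We use (3) and (4) at $y=u$. Passing to $y^s$ leaves $\lambda_j$ and $Y_j^-$ unchanged at rounds up to $s$. It changes the average on a union of windows by at most the discrepancy there, plus the share of the one window that may be split. That window does not enter $e_*(s)$.

By the column sums of $\mathsf H$ and by (2), the changes in $P_s,Q_s,\rho_s,\rho_{s-1}$ have mean absolute value $O(\operatorname{disc}(u,v)+N^{-\eta})$ over $s$. They are bounded, so the same holds for their mean squares.

Finally, $Np_s\ge\max\{(1-\eta)\lambda_m(s),\eta/2\}$. Combine (3) and (4) by the triangle inequality in $L^2$, taking $\eta$ small and then $m$ large. □

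3.3. **From switches to Gaussian observations.** The learner may replace each observed loss by a random bit of the same mean. For upper bounds we therefore assume binary losses.

**Lemma 3.5** (Large masses can be removed)**.** *Suppose some learner has regret at most $xR$, with $x$ fixed, in all environments with at most $k$ changes and total mass at most $L^9$. Then $V_k^\circ(T,c)\le(x+o(1))R$.*

*Proof.* Mark each round independently with probability $S/(TL)$, and play a uniform arm on marked rounds. This costs $O(R/L)$.

Importance weighting estimates the signed mass of any interval of length at most $\lceil T/L^{10}\rceil$. The estimate has variance $O(L^{-7})$, and its summands are bounded by a negative power of $T$. By Bernstein's inequality, all these estimates are within $L^{-2}$ of their targets, except on an event of probability $o(T^{-3})$. That event contributes negligible regret.

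Cut time into pieces of that length. In each piece keep a running estimate. Whenever it reaches $\pm2L^{-2}$, signal the arm it favours and restart it. From the first signal to the end of the piece, follow the latest signal.

When the estimates are accurate, a signal computed within one phase is correct. Also, any interval of mass $6L^{-2}$ inside one phase and one piece contains a signal. Following signals therefore costs $O((k+1)R/L^2)$ in losses and $O(L^{10})=o(S)$ switches. The rounds before the first signals have total mass $O(L^8)$.

Run the given learner on the remaining rounds, feeding it zero losses on marked and overridden rounds. Conditionally on the marks and on what happened at marked rounds, it faces an environment of the assumed kind. Zeroing losses can only decrease $\min_a\sum_t\Delta_t^{[a]}$, so the bound holds for both regrets. □

Assume now that the total mass is at most $L^9$. Identify the horizon with $[0,1)$ and cut it into $n'$ equal *cells*. The *gap* and the *density* of a cell are $n'$ times its signed mass and its mass. At the start of each cell the learner selects a *rate* $r$ from a fixed finite set of positive numbers. The cell is divided into *slots*, and at the start of each slot the learner selects a *base arm*.

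**Lemma 3.6** (The channel)**.** *Fix $n'$, the set of rates, and $\varepsilon'\in(0,1]$. The slots can be played so that the following hold uniformly as $T\to\infty$.*

(1) *The dynamic regret divided by $R$ is at most $o(1)$ plus the expectation of*
$$\sum_{\rm cells}\frac r{n'}+(\text{mass on which the base arm is worse})+\frac{\text{number of changes of base arm}}{S}.$$

(2) *Each slot yields a number $\xi$ with $|\xi|=o(1)$, whose conditional mean is the signed mass of the slot. The conditional second moments in a cell sum to at most $(1+\varepsilon'/3)/(rn')$.*

(3) *Each cell yields a number whose law, given the past, is within $o(1)$ in total variation of an observation of the gap of that cell with precision $r/((1+\varepsilon')n')$.*

*Proof.* Let $N$ be the largest power of two below $T/(SL^{10})$, so that $\ln N\sim L$. Slots have length $b=2N\lceil T/(rSN)\rceil$. We have $b/R=O(\mu/\kappa)$, which is smaller than any power of $1/L$. Incomplete slots, and slots containing a phase boundary, thus have negligible mass.

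In each slot choose an aligned pair of blocks of length $N$ uniformly. Leave the base arm in the first block and return in the second, both by Proposition 3.4 with $\varepsilon=\varepsilon'/4$. A cell has at most $rS/n'+o(1)$ such switches. The expected mass of all chosen blocks is $O(L^{-10}L^9)$. This proves (1).

Let $\xi=b(\hat D_1+\hat D_2)/(2R)$, with both estimates oriented as arm 0 minus arm 1. It is unbiased and $O(b/R)$. By independence of the losses, the expected discrepancy of a block is at most $\langle|\Delta|\rangle+\nu^{-1/2}$. Hence, with $\langle|\Delta|\rangle$ now taken over the slot,
$$\mathbb E\xi^2\le\Big(\frac b{2R}\Big)^2\Big(2(1+\varepsilon'/4+o(1))\kappa+O(\langle|\Delta|\rangle)\Big).$$
Sum over the cell. The last terms total $O(L^9b/R)=o(1)$, and $S\mu^2=\kappa$ gives (2).

For (3) put $v=1/(rn')$. Since the $\xi$ are uniformly small, $\sum\xi^2\le(1+\varepsilon'/2)v$ with probability $1-o(1)$. Append independent symmetric increments of vanishing size until the sum of squares reaches $(1+2\varepsilon'/3)v$. The squared conditional means sum to $o(1)$. By the martingale central limit theorem [10], the centred sum converges to $\mathcal N(0,(1+2\varepsilon'/3)v)$ along every sequence of environments and histories.

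Adding independent $\mathcal N(0,\varepsilon'v/3)$ noise turns this into convergence in total variation. Multiply by $n'$. □

## 4. The Gaussian game

**Proposition 4.1** (The static constant, bracketed)**.** *For every $k\ge0$,*
$$\tfrac9{16}\left(\tfrac43\right)^{1/3}\le\gamma_k^{\mathrm{st}}\le(9/\pi^2)^{1/3}.$$

*Proof of the lower bound.* Let $a=(4/3)^{1/3}$ and $g_i=a(1-(i-1)/n)^{-1/3}$. The adversary chooses $g$ or $-g$ with equal probability.

Let $r_i$ be the expected precision bought in epoch $i$. The two relative entropies between the laws of the history through epoch $i$ have average $K_i=2\sum_{j\le i}g_j^2r_j$. By Pinsker's inequality, $b_i$ is wrong with probability at least $(1-x_i)/2$, where $x_i=\sqrt{K_i/2}$.

Put $h_i=1/(2g_i^2)$ and $h_{n+1}=0$. Concavity of $t^{2/3}$ gives $h_i-h_{i+1}\ge g_i/(4n)$. Summation by parts gives $\sum_ir_i=\sum_iK_i(h_i-h_{i+1})$. The average risk is therefore at least
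$$\frac1n\sum_ig_i\,\frac{1-x_i+x_i^2}{2}\ \ge\ \frac3{8n}\sum_ig_i\ \longrightarrow\ \frac{9a}{16}.$$

*Proof of the upper bound.* Let $f_0=(9/\pi^2)^{1/3}$, and define $f$ on $[0,1]$ by the cycloid
$$p=\frac{s-\sin s}{2\pi},\qquad f=f_0\,\frac{1-\cos s}2,\qquad 0\le s\le2\pi.$$
Then $f^2f''=-9/2$, and $ff'$ is bounded. Put
$$\Psi(x,\tau)=\max_p\,\{px+\tau^{2/3}f(p)\}\ \ge\ \max(x,0).$$
At the maximiser $p=\Psi_x$,
$$\Psi_{xx}=\tfrac29\tau^{-2/3}f^2,\qquad \Psi_\tau=\tfrac23\tau^{-1/3}f=\sqrt{2\Psi_{xx}}.$$
The second derivatives and $\Psi_{xxx}$ are bounded for $\tau\ge\varepsilon$.

Start at $(x,\tau)=(0,1+\varepsilon)$. In each epoch round $\sqrt{\Psi_{xx}/2}$ up to a positive multiple $r$ of $\varepsilon$, buy one observation $X$ of precision $r/n$, and name arm 1 with probability $\Psi_x$. Then move to $(x+X/n,\tau-1/n)$.

We have $r+\Psi_{xx}/(2r)\le\Psi_\tau+\varepsilon$. By Taylor's formula, the expected increase of $\Psi$ in epoch $i$ is at most
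$$(\Psi_xg_i-r+\varepsilon)/n+O(n^{-3/2}).$$
By Jensen's inequality the final $\Psi$ has expectation at least $\max(\frac1n\sum_ig_i,0)$. So the static risk is at most $(1+\varepsilon)^{2/3}f_0+\varepsilon+O_{\varepsilon,M}(n^{-1/2})$.

Finally $\Gamma_k^\circ(n,M)\le\Gamma_k^\circ(jn,M)$: simulate $j$ epochs within one, and name the arm of a uniformly chosen one. Let $j\to\infty$ and then $\varepsilon\to0$. □

## 5. The game with a switching cost

**Theorem 5.1** (The asymptotic value)**.** *Fix $k\ge0$, $\alpha\in(0,1]$ and $\circ\in\{\mathrm{st},\mathrm{dy}\}$. Then $0<\gamma_k^\circ<\infty$ and, uniformly in $1\le c\le T^{1-\alpha}$,*
$$V_k^\circ(T,c)=(\gamma_k^\circ+o(1))\left(\frac{9\pi\,c\,T^2}{2\ln^2(c^2T)}\right)^{1/3}.$$
*The same holds if the adversary is confined to deterministic $\{0,1\}$ matrices with at most $k$ changes.*

The scale on the right is $R$. Proposition 4.1 and the inequality $V^{\mathrm{sw}}(2,T)\ge(\gamma_0^{\mathrm{st}}-o(1))R$, which follows from the last sentence of the theorem, give the entries of Table 1.

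**Corollary 5.2.** *For fixed $k$, the ratio $V_k^{\mathrm{st}}(T,1)/(T/\ln T)^{2/3}$ converges to a number between $\frac9{16}(6\pi)^{1/3}$ and $(81/(2\pi))^{1/3}$. For the unrestricted game, $\liminf V^{\mathrm{sw}}(2,T)/(T/\ln T)^{2/3}\ge\frac9{16}(6\pi)^{1/3}$.*

The two halves of the theorem are Propositions 5.3 and 5.5.

**Proposition 5.3** (The adversary)**.** *For all $n$ and $M$, every learner has regret at least $(\Gamma_k^\circ(n,M)-o(1))R$ on some $\{0,1\}$ matrix with at most $k$ changes.*

*Proof.* *The noise.* Let $B=\lceil LT/S\rceil$. Then $\ln B\sim L$, $B=o(R)$ and $T/B=o(S)$. On $\mathbb R^B$, with cyclic indices, define
$$\mathcal Q(z)=\frac1B\sum_tz_t^2+\sum_{l\ge1}\frac1{l^2}\sum_t(z_{t+l}-z_t)^2 .$$
Its eigenvalues are $1/B+2\pi^2j(B-j)/B^2$ for $0\le j<B$, and all are below 6.

Let $W$ be the Gaussian vector with density proportional to $e^{-\mathcal Q/2}$. The variance of $W_t$ given any other coordinates is at least $1/6$. Its unconditional variance satisfies
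$$\sigma^2\le1+\sum_{j=1}^{B-1}\frac{B}{2\pi^2j(B-j)}=(1+o(1))\frac L{\pi^2}.$$
If $z\in\{\pm\frac12\}^B$ changes value $s$ times from left to right, then $\sum_t(z_{t+l}-z_t)^2\le\min\{l(s+1),B\}$. Hence
$$\mathcal Q(z)\le(s+1)(1+\ln B)+2.\tag{5}$$

*The losses.* Form $n$ equal epochs out of whole blocks of length $B$, with zero losses on the fewer than $nB$ leftover rounds. Use an independent copy of $W$ in each block. Let $\vartheta=\sqrt{2\pi}\,\sigma\mu$. Given $g$ as in Section 2.2, set in epoch $i$
$$\ell_t(a)=\mathbf 1\{W_t+\vartheta g_i(\tfrac12-a)>0\}.$$
Every realisation has at most $k$ changes. Almost surely the arms differ exactly when $|W_t|<\vartheta|g_i|/2$. The probability of that event is $(|g_i|+o(1))\mu$.

*The simulation.* We turn a bandit learner into a Gaussian strategy. Put $z_t=\frac12-A_t$ and $Y_t=W_t+\vartheta g_iz_t$. The sign of $Y_t$ determines the learner's feedback.

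Write $\mathcal Q(z)=|\mathsf Cz|^2$ with $\mathsf C$ lower triangular. Given the past, $(\mathsf CY)_t$ is normal with mean $\vartheta g_i(\mathsf Cz)_t$ and variance 1. So $Y_t$ can be generated exactly from one observation of precision $\vartheta^2(\mathsf Cz)_t^2$, and from none if that number is zero. These precisions range over a finite set.

If the learner switches $s$ times in all, then (5) and $S\mu^2=\kappa$ bound the total price by
$$(1+o(1))\,s/S+o(1).\tag{6}$$

Let $Z_{i,a}$ count the rounds of epoch $i$ with $A_t=a$ and $|Y_t|<\vartheta/2$. The strategy names arm $a$ with probability proportional to $Z_{i,a}$, and names arm 0 if both counts vanish.

*The payoff.* Condition on the earlier coordinates of $W$ and on the learner's randomness. Then $A_t$ is determined, and $W_t$ has a density $\varphi_t$ with bounded derivative. Up to $O(\vartheta^2)$:

- the events $|Y_t|<\vartheta/2$ and $|W_t|<\vartheta/2$ both have probability $\vartheta\varphi_t(0)$;
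- the arms differ with probability $|g_i|\vartheta\varphi_t(0)$.

Note that $T\vartheta^2=o(R)$. The learner's expected excess loss in epoch $i$ is therefore
$$\sum_ag_i^{[a]}\,\mathbb EZ_{i,a}+o(R).$$

It also follows that $Z_{i,0}+Z_{i,1}$ differs by $o(R)$ in $L^1$ from the number of rounds of the epoch with $|W_t|<\vartheta/2$. Indeed, the martingale parts of both counts have variance $O(T\vartheta)=o(R^2)$. The latter count has mean $(1+o(1))R/n$. By independence of the blocks its variance is $O(BR)=o(R^2)$. So the excess loss in epoch $i$ equals
$$\tfrac Rn\,\mathbb Eg_i^{[b_i]}+o(R).$$

The expected excess loss of the fixed arm $a$ is $\frac Rn\sum_ig_i^{[a]}+o(R)$. Suppose the learner's regret is at most $xR$ on every admissible matrix, with $x$ bounded. Then $\mathbb Es=O(S)$, and by (6) the Gaussian strategy has risk at most $x+o(1)$, uniformly in $g$. □

For the upper bound we work with the channel of Lemma 3.6. A cell is *light* if it lies within one phase and has density at most $M$. Suppose that some procedure requests a rate and proposes a *default arm* at the start of each cell.

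**Lemma 5.4** (Concentrated gaps are cheap to follow)**.** *For every $\varepsilon>0$ there is $M=M(\varepsilon,k)$ such that the following holds for every sufficiently large power of two $n'$. One can add rates of expected total cost at most $\varepsilon$, and choose base arms with $O(1)$ expected changes, so that as $T\to\infty$*
$$\mathbb E(\text{mass on which the base arm is worse})\le\mathbb E(\text{mass of light cells on which the default arm is worse})+\varepsilon+o(1).$$

It matters below that $M$ does not depend on $n'$.

*Proof.* *Guards.* A *guard* with threshold $D$ on an interval $J\subset[0,1)$ has *height* $h=D/|J|$. It adds the rate $h^{-3/2}/|J|$ on $J$, which costs $h^{-3/2}$. It sums the outputs $\xi$. Whenever the sum reaches $\pm D/2$, it raises an *alarm* for the favoured arm and restarts.

We need two facts about a guard. The first follows from optional stopping.

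(a) From any stopping time until the guard's next alarm, the end of $J$ or the end of the phase, whichever comes first, the expected mass is at most $D+o(1)$.

The noise accumulated on $J$ has conditional variance at most $2D^2/\sqrt h$. By Freedman's inequality [6], for large $T$ it moves by $D/4$ after a given stopping time with probability at most $\beta(h)=2e^{-\sqrt h/70}$. We use only heights with $\beta(h)\le\frac12$. Call an alarm *false* if it is computed within one phase and names that phase's worse arm. Each false alarm needs such a move of the noise after the preceding false alarm. This gives the second fact.

(b) The expected number of false alarms is at most $2\beta(h)$. If $J$ lies in one phase and has mass at least $D$, an alarm occurs with probability at least $\frac12$.

*The rule.* Choose powers of two $D_0,\tau,D_1,M$, in that order, with the first three small and $M$ large. Take $n'\ge\max(1/\tau,M/D_1)$.

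- Cut time into *stretches* of length $\tau$, and place a guard of threshold $D_0$ on each.
- On each cell, for each $D=2^{-i}D_1\ge M/n'$ with $i\ge0$, place a guard of threshold $D$ independently with probability $D/D_1$.

In each stretch the base arm is the default arm until the first alarm of that stretch. Afterwards it is the arm of the latest alarm.

*The cost.* The expected number of cell guards of height $h$ is $h/D_1$. The expected cost is therefore at most
$$\tau^{1/2}D_0^{-3/2}+\frac1{D_1}\sum_{h=M,2M,\dots}h^{-1/2}.$$
The expected number of false alarms is at most
$$\frac2\tau\beta(D_0/\tau)+\frac2{D_1}\sum_{h=M,2M,\dots}h\beta(h).$$
We take $\tau$ small enough given $D_0$, and $M$ large enough given $D_1$, to make these at most $\varepsilon$ and 1 respectively.

*After an alarm.* A period of following an alarm on the worse arm begins at a phase boundary, at a false alarm, or at an alarm computed across a phase boundary. Each point is covered by at most three guards in expectation. So the expected number of such periods is at most $4k+1$. By (a) for the stretch guard, their expected mass is at most $(4k+1)D_0+o(1)$. The same count shows that the expected number of changes of base arm stays bounded as $T\to\infty$.

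*Before the first alarm of a stretch.* Consider a cell within one phase, of mass $x>M/n'$. By (a), its expected mass before an alarm is at most $\min(x,D_1)+o(1)$. Apply (b) to the largest threshold not exceeding $x$. It shows that the cell raises an alarm with conditional probability at least $\min(x,D_1)/(4D_1)$.

A stretch has at most one first alarm, so these cells contribute at most $4D_1+o(1)$ per stretch. Cells containing phase boundaries contribute at most $2kD_1+o(1)$ in all, by (a).

The total error is $(4k+1)D_0+(4/\tau+2k)D_1$. The choices of $D_0$ and $D_1$ make it at most $\varepsilon$. □

With a constant default arm, Lemmas 3.5, 3.6 and 5.4 give $V_k^\circ\le(M+2\varepsilon+o(1))R$. By Proposition 5.3, $\gamma_k^\circ$ is finite. It is positive by Proposition 4.1, since $\gamma_k^{\mathrm{dy}}\ge\gamma_k^{\mathrm{st}}$.

**Proposition 5.5** (The learner)**.** *$V_k^\circ(T,c)\le(\gamma_k^\circ+o(1))R$.*

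*Proof.* Write $\gamma=\gamma_k^\circ$. Fix $\varepsilon\in(0,1)$ and take $M$ from Lemma 5.4. By Lemma 3.5 we may assume total mass at most $L^9$. No parameter chosen below depends on $T$.

*Step 1: Gaussian strategies.* For each $n$ choose $G=G(n)\ge M$ so large that, with $Z=G^3+M$,
$$3G(\gamma+\varepsilon+3G)\le\varepsilon G^3,\qquad 2n\,e^{-\varepsilon G^2/(2n)}\le\varepsilon/Z.\tag{7}$$
Take a strategy of risk at most $\gamma+\varepsilon$ for the game with parameters $(n,3G)$. Its expected spending is at most $\gamma+\varepsilon+3G$. Stop it, and name arm 0 thereafter, if a purchase would bring its spending above $G^3$.

By Markov's inequality and (7), the resulting strategy $\sigma_n$ has risk at most $\gamma+2\varepsilon$. Let $K_n-1$ bound its number of purchases.

*Step 2: random scales.* For a power of two $q$, let $z_q(t)$ be the density of the dyadic interval of length $1/q$ containing $t$, and let $z_q=0$ beyond the horizon. Put
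$$\omega(z)=\frac z{1+z},\qquad \Pi(q)=\int_0^1\omega(z_q)\in[0,1].$$
For $z,\bar z\ge0$,
$$\omega(\bar z)+\omega'(\bar z)(z-\bar z)-\omega(z)=\frac{(z-\bar z)^2}{(1+\bar z)^2(1+z)}\ge(\omega(z)-\omega(\bar z))^2 .$$
So $\Pi$ is nonincreasing, and $\int(\omega(z_{n'})-\omega(z_q))^2\le\Pi(q)-\Pi(n')$ for $q\le n'$. Outside a set of measure $ql$, the points $t$ and $t+l$ lie in the same interval of length $1/q$. Therefore
$$\Omega(l):=\int_0^1\big(\omega(z_{n'}(t+l))-\omega(z_{n'}(t))\big)^2dt\le4\big(\Pi(q)-\Pi(n')\big)+ql.\tag{8}$$

Let $\delta_1>0$ and a positive function $\delta_2(n)$ be given. We construct a finitely supported random pair of powers of two $n<n'$, with $n$ as large as we wish and $K_nn/n'\le\delta_2(n)$. In every environment it will satisfy
$$\mathbb E\sup_{l\le1/n}\Omega(l)\le\delta_1,\qquad \mathbb E\Big[\sup_{l\le K_n/n'}\Omega(l)\ \Big|\ n\Big]\le\delta_2(n).\tag{9}$$

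Given $n$, take a chain $n=q_0<\dots<q_J$ of powers of two, with $J\ge8/\delta_2(n)$ and successive ratios at least $2K_n/\delta_2(n)$. Let $n'=q_j$ with $j$ uniform in $\{1,\dots,J\}$. Using (8) with $q=q_{j-1}$, the differences of $\Pi$ telescope and give the second bound.

To choose $n$, start from a large power of two $p_0$. Given $p_{i-1}$, pick a power of two $n_i\ge2p_{i-1}/\delta_1$, and let $p_i$ be the last term of the chain attached to $n_i$. Let $n=n_i$ with $i$ uniform in $\{1,\dots,\lceil8/\delta_1\rceil\}$. Using (8) with $q=p_{i-1}$ gives the first bound.

*Step 3: the learner.* Draw $(n,n')$, and draw $U$ uniformly from the multiples of $1/n'$ in $[0,1/n)$. Epoch $i$ starts at $U+(i-1)/n$. Let $g_i$ be the gap of its first cell. The sequence $g$ has at most $k$ changes.

In that first cell, obtain a *pilot* observation $X_i$ of precision $\varepsilon/n$. Then run epoch $i$ of $\sigma_n$ as follows.

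- If $|X_i|>2G$, put $\tilde g_i=G\operatorname{sign}X_i$. Answer the purchases of $\sigma_n$ with simulated observations of $\tilde g_i$.
- Otherwise put $\tilde g_i=g_i$. Answer each purchase with the output of the next cell, or arbitrarily if the horizon has ended.

Once $\sigma_n$ names $b_i$, it is the default arm for the rest of the epoch. At other times the default arm is 0. Lemma 5.4 selects the base arms.

Surplus precision supplied by guards is removed by adding noise. We take $\varepsilon'$ in Lemma 3.6 so small that $\varepsilon'(G(n)^3+1)\le\varepsilon$ for all possible $n$.

*Step 4: comparison with the Gaussian game.* Define
$$\mathcal C=(\text{spending of }\sigma_n)+\frac1n\sum_i\min\big(g_i^{[b_i]},M\big)\in[0,Z].$$
Call $(n,n',U)$ *regular* if two conditions hold in every epoch:

- its first $K_n$ cells lie within the horizon and within one phase;
- if $|g_i|\le3G$, the gaps of these cells are within $\varepsilon/(ZG^{3/2})$ of $g_i$.

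Given $(n,n')$, the first cell of a uniformly chosen epoch is uniform among all cells. The first condition fails somewhere with probability at most $2(k+1)K_nn/n'$. When it holds, a failure of the second moves $\omega(z_{n'})$ by at least a positive amount depending only on $n$, $M$ and $\varepsilon$. By (9), Markov's inequality and a union bound, we can therefore choose $\delta_2(n)$ so that, given $n$, regularity fails with probability at most $\varepsilon/Z$.

Fix a regular triple. By Lemma 3.6(3) we may replace the channel outputs by exact Gaussians, with error $o(1)$ in total variation. By (7), all pilot errors are at most $G$, except with probability $\varepsilon/Z$. Condition on such pilots. Then $\tilde g$ is a fixed vector with the signs of $g$, and
$$\min(|g_i|,M)\le|\tilde g_i|\le\min(|g_i|,3G).\tag{10}$$

The total precision is at most $G^3$. By Pinsker's inequality, the history of $\sigma_n$ is within $\varepsilon/Z$ in total variation of its history against $\tilde g$. Its risk bound, together with (10), gives
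$$\mathbb E\,\mathcal C\le\gamma+5\varepsilon+o(1)\quad(\circ=\mathrm{dy}),$$
$$\mathbb E\,\mathcal C\le\gamma+5\varepsilon+\mathbb E\frac1n\sum_ig_i^{[a]}+o(1)\quad(\circ=\mathrm{st},\ a=0,1).$$
Since the first cell of a uniform epoch is uniform, convexity gives
$$\mathbb E\frac1n\sum_ig_i^{[a]}\le\frac1R\sum_t\Delta_t^{[a]}.$$

*Step 5: the light cells.* Discard the time before $U$, the last epoch, the epochs containing a phase boundary, and the first $K_n$ cells of each epoch. Their light mass is at most $M((k+2)/n+\delta_2(n))$.

Consider any other light cell, of density $z$, in epoch $i$. It has the same better arm as the first cell of the epoch, and
$$|\min(z,M)-\min(|g_i|,M)|\le(1+M)^2\,|\omega(z)-\omega(|g_i|)|.$$
By (9), the expected mass of these cells on which the default arm is worse is at most
$$\mathbb E\frac1n\sum_i\min(g_i^{[b_i]},M)+(1+M)^2\sqrt{\delta_1}.$$
Choose $p_0$ large and $\delta_1,\delta_2$ small, so that the errors of this step total at most $\varepsilon$.

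Lemmas 3.6(1) and 5.4 now bound the dynamic regret by $(\mathbb E\,\mathcal C+5\varepsilon+o(1))R$. This includes the pilots, the guards and the overhead $\varepsilon'$. By Step 4, the regret of the chosen kind is at most $(\gamma+10\varepsilon+o(1))R$. Let $\varepsilon\to0$. □

This completes the proof of Theorem 5.1.

## 6. Related work

The closest result is Gan's [7]. It gives the minimax regret up to universal constants, for any number of arms and an unrestricted oblivious adversary. Theorem 5.1 is narrower in both respects, and it replaces the constant-factor gap by asymptotic equality. Comparing the two sides of a switch at many scales with equal weights is Gan's idea. Proposition 3.4 adds the sharp Hilbert kernel, clipping, and a data-dependent switching time.

Hiding the gap under common Gaussian noise, so that each switch reveals one sample, goes back to Cesa-Bianchi, Dekel and Shamir [3]. The multiscale version for bounded losses is that of [4]. Our adversary uses a thresholded, cyclically stationary variant, and it needs a time-varying gap.

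Prediction at a random scale is due to Drucker [5] and was developed by Qiao and Valiant [11]. It underlies both Lemma 3.3 and Step 2 above. The use of the Gaussian isoperimetric function in an induction over scales follows Bobkov [2]. Learning from paid observations was studied by Seldin, Bartlett, Crammer and Abbasi-Yadkori [13]. Kobzar and Kohn [8] obtain leading-order asymptotics for the symmetric stochastic two-armed bandit without switching costs, which is a different game.

## 7. Verification

The proofs use no machine computation and have not been formalised. Besides the inequalities of Bernstein and Pinsker, they rely on three classical facts.

- Convolution with $1/l$ has norm $\pi$ on $\ell^2(\mathbb Z)$ and is bounded on $\ell^4(\mathbb Z)$ [12].
- A martingale with increments bounded by $a$ and total conditional variance at most $v$ ever moves by $x$ with probability at most $2\exp(-x^2/(2v+2ax/3))$ [6].
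- Suppose a martingale difference array is bounded by constants tending to zero, and its sums of squares converge in probability to $v$. Then its sums converge in law to $\mathcal N(0,v)$ [10].

## 8. Open questions

Does $V^{\mathrm{sw}}(2,T)/R$ converge to $\sup_k\gamma_k^{\mathrm{st}}$? Proposition 5.3 gives the lower bound. Our learner uses the bound on the number of changes in Lemmas 3.5 and 5.4. Without it, a rapidly oscillating gap could also penalise the data-dependent switching times.

The value of $\gamma_0^{\mathrm{st}}=\gamma_0^{\mathrm{dy}}$ is unknown, as is the shape of a least favourable gap. These are the large-horizon counterparts of the question about optimal commitment weights in [9]. With three or more arms an alarm no longer identifies the best arm, so Lemma 5.4 would need a replacement.
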